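# How much of the replica improvement follows from the distance spectrum on channels with Gaussian noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conventional assessment of a channel code applies Jensen's inequality to Gallager's bound. It then needs only the distance spectrum, which enters to a power $\rho$. The replica method predicts better performance, but uses the statistics of arbitrarily many codewords. We ask how much of this improvement the spectrum itself guarantees. For arbitrary signals in white Gaussian noise we prove a finite-length bound in which the power $\rho$ becomes $\rho(1+\rho)/2$, the smallest possible. A variant holds for binary codes on a binary symmetric channel followed by Gaussian noise, which includes the ordinary Gaussian channel. On these channels we consider all codes, linear or not, whose spectrum is at most that of a regular low-density parity-check code. We determine their worst threshold, and their worst error exponent above the critical rate, to leading order for large even check degree at a fixed rate. Both agree with the leading replica expression. The loss relative to random coding is $(1+\rho)/2$ times the conventional estimate, and the gap to capacity is half of it. The binary symmetric channel without Gaussian noise is not covered.

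## 1. Introduction

Since Gallager's thesis [1], the maximum-likelihood (ML) performance of structured codes has mostly been bounded through the distance spectrum, that is, through the statistics of pairs of codewords. The bounds of Duman and Salehi [3], of Shulman and Feder [4], and many of their relatives can be derived from Gallager's 1965 bound [2] by Jensen's inequality. Spectrum bounds are surveyed in [5], and a recent application is [6].

Statistical mechanics suggests that one can do better. Kabashima [7], following [8], evaluated Gallager's bound by the replica method instead of Jensen's inequality and found better thresholds for low-density parity-check (LDPC) codes; see also [9]. This calculation is not rigorous, and it involves the joint statistics of arbitrarily many codewords. The rigorous results on replica thresholds in [10, 11] rely on the random sparse graph that defines the code.

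There are thus two possible reasons for the weakness of the conventional estimate. Pairs of codewords may carry too little information, so that some code with the same spectrum really is that bad. Alternatively, Jensen's inequality may waste information that the spectrum contains. To decide between them, we ask for the worst performance of a code about which only the spectrum is known.

We answer this for regular LDPC spectra, to leading order for large degrees and at rates above the critical rate, on a family of channels with Gaussian noise. In this regime the spectrum guarantees the whole improvement. The reason is that Jensen's inequality interpolates linearly in the number of replicas, whereas Gaussian noise permits interpolation by a parabola.

Section 2 fixes the notation, and section 3 recasts the conventional scheme as a linear interpolation. Section 4 proves the parabolic bounds. Section 5 applies them to LDPC spectra and compares the outcome with the Jensen and replica values. Section 6 discusses what remains open. Two technical derivations are given in the appendices.

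## 2. Framework

A code $\mathcal C$ consists of $M\ge2$ equiprobable words of length $N$, sent over a channel with density $W(\mathbf y|\mathbf x)$. We write $P_e$ for its average ML error probability. Logarithms are natural, $H$ is the binary entropy, $D$ is the relative entropy and $\varphi$ is the standard Gaussian density in any dimension.

Except in section 4.2, the code is a subset of $\{\pm1\}^N$. Its distance spectrum $A_w$ is the average number of codewords at Hamming distance $w$ from a codeword. Each symbol is flipped with probability $p\in[0,1/2)$, multiplied by an amplitude $\gamma>0$, and received in standard Gaussian noise. Thus $W(\mathbf y|\mathbf x)=\prod_lW(x_ly_l)$, where
$$
W(y)=\varphi(y)\,e^{-\gamma^2/2}(\cosh\gamma y+\theta\sinh\gamma y),\qquad \theta=1-2p. \tag{1}
$$
The case $p=0$ is the ordinary Gaussian channel.

For $0\le\rho\le1$ put $n=1+\rho$ and $L(y)=\frac12\ln[W(y)/W(-y)]$, and define
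$$
Q(y)=e^{E_0(\rho)}\Big[\tfrac12W(y)^{1/n}+\tfrac12W(-y)^{1/n}\Big]^n,\qquad z(y)=\tanh\frac{L(y)}n .
$$
The Gallager function $E_0(\rho)$ normalizes the even density $Q$. The function $z$ is odd, and
$$
W=e^{-E_0}\,Q\,(1+z)^n. \tag{2}
$$
We also need the density $V=Q(1+z)$ and the numbers
$$
q=\int Qz^2,\qquad I=\int V\ln(1+z).
$$
It is standard that $I=E_0'(\rho)$ and $E_0''<0$ [2]. As $\rho$ goes from 0 to 1, $I$ decreases from the capacity $C$ to the critical rate $R_b$. At the rate $R=I$ the random coding exponent is $E_r(R)=E_0-\rho R=D(V\|W)$, and its slope is $-\rho$.

## 3. Conventional scheme as a linear interpolation

### 3.1. Generalized Chernoff bound and Jensen's inequality

Let $\Pi_{\mathbf x}(\mathbf y)=\prod_l(1+x_lz(y_l))$ and $Q(\mathbf y)=\prod_lQ(y_l)$. By (2), the generalized Chernoff bound of [2, 7] with $\lambda=1/n$ reads
$$
P_e\le e^{-NE_0}\frac1M\sum_{\mathbf x}\int Q\,\Pi_{\mathbf x}\Big(\sum_{\mathbf x'\ne\mathbf x}\Pi_{\mathbf x'}\Big)^\rho .
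$$
Since $\int Q\,\Pi_{\mathbf x}\Pi_{\mathbf x'}=\prod_l(1+qx_lx'_l)$, Jensen's inequality gives
$$
P_e\le e^{-NE_0}S(q)^\rho,\qquad S(q)=\sum_{w\ge1}A_w(1+q)^{N-w}(1-q)^w. \tag{3}
$$

### 3.2. Zero, one and two replicas of an error

We now rederive (3) in a way that displays what is lost. Consider the decoder that draws its estimate $\mathbf x'$ from the posterior distribution, as in [12]. Its error probability is at least $P_e$. The triple $(\mathbf x,\mathbf x',\mathbf y)$ has the density
$$
\frac{W(\mathbf y|\mathbf x)\,W(\mathbf y|\mathbf x')}{M\sum_{\mathbf x''}W(\mathbf y|\mathbf x'')},
$$
which is symmetric in $\mathbf x$ and $\mathbf x'$.

Let $\Omega\subset\{\mathbf x\ne\mathbf x'\}$ be an event with the same symmetry and with probability $P_\Omega>0$. We write $\mathbb E$ for expectation conditioned on $\Omega$. Let $\nu_2(\mathbf x,\mathbf x',\mathbf y)$, $\nu_1(\mathbf x,\mathbf y)$ and $\nu_0(\mathbf y)$ be the conditional density and its marginals. The codewords are discrete, so
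$$
\nu_2\le\nu_1\le\nu_0,\qquad \nu_1\le \frac{W(\mathbf y|\mathbf x)}{MP_\Omega}.
$$

For $0<\rho<1$ and $0\le t<\rho$, introduce the weights
$$
a_0=-t,\qquad a_1=1-\rho+2t,\qquad a_2=\rho-t. \tag{4}
$$
They satisfy $\sum_ia_i=1$ and $\sum_i i\,a_i=n$. Because $a_0\le0\le a_2$, we have $\sum_ia_i\ln\nu_i\le\ln\nu_1$ pointwise. Given reference probability densities $\mu_i$, put $K_i=D(\nu_i\|\mu_i)$. It follows that
$$
\ln P_\Omega\le\mathbb E\Big[\ln\frac{W(\mathbf y|\mathbf x)}M-\sum_ia_i\ln\mu_i\Big]-\sum_ia_iK_i. \tag{5}
$$
All terms are finite in our applications, since the $\nu_i$ are bounded with Gaussian tails and $|\ln\mu_i|$ grows at most quadratically.

For binary codes we choose
$$
\mu_0=Q,\qquad\mu_1=\frac{Q\,\Pi_{\mathbf x}}M,\qquad\mu_2=\frac{Q\,\Pi_{\mathbf x}\Pi_{\mathbf x'}}{M\,S(q)}\quad(\mathbf x\ne\mathbf x'). \tag{6}
$$
Symmetry gives $\mathbb E\ln\Pi_{\mathbf x}=\mathbb E\ln\Pi_{\mathbf x'}$. Hence (2) turns (5) into
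$$
\ln P_\Omega\le-NE_0+t\ln M+(\rho-t)\ln S(q)-\sum_ia_iK_i. \tag{7}
$$

For $t=0$ the weights are non-negative, and dropping the last sum gives (3). These weights interpolate linearly between one and two replicas. The parabola through zero, one and two replicas corresponds to $\sum_ii^2a_i=n^2$, that is, to
$$
t=t_*=\frac{\rho(1-\rho)}2,\qquad a_2=\frac{\rho(1+\rho)}2 .
$$
Now $a_0$ is negative, so $K_0$ has to be controlled by $K_1$ and $K_2$.

## 4. Performance assessment by parabolic interpolation

### 4.1. Adding noise

We compare the three divergences through their rates of decay under added noise. This is the strategy of the Stam–Blachman proof of the entropy power inequality [13].

Let $\mathbf y^\tau=\mathbf y+\sqrt\tau\,\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector. Denote the resulting densities by $\nu_i^\tau$ and $\mu_i^\tau$, and put
$$
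K_i(\tau)=D(\nu_i^\tau\|\mu_i^\tau),\qquad \mathbf h_i=\nabla\ln(\nu_i^\tau/\mu_i^\tau),\qquad\|\mathbf h_i\|^2=\mathbb E|\mathbf h_i|^2 .
$$
The gradient is taken with respect to the output. The relative de Bruijn identity, valid for laws with finite second moments [14], states that
$$
K_i-K_i(\tau_0)=\frac12\int_0^{\tau_0}\|\mathbf h_i\|^2\,d\tau. \tag{8}
$$
Here it is applied conditionally on the codewords.

Differentiating $\nu_0^\tau=\sum_{\mathbf x}\nu_1^\tau$ and $\nu_1^\tau=\sum_{\mathbf x'}\nu_2^\tau$ gives
$$
\begin{aligned}
\mathbf h_0-\mathbb E[\mathbf h_1\mid\mathbf y^\tau]&=\mathbb E[\nabla\ln(\mu_1^\tau/\mu_0^\tau)\mid\mathbf y^\tau],\\
\mathbf h_1-\mathbb E[\mathbf h_2\mid\mathbf x,\mathbf y^\tau]&=\mathbb E[\nabla\ln(\mu_2^\tau/\mu_1^\tau)\mid\mathbf x,\mathbf y^\tau].
\end{aligned} \tag{9}
$$
From these relations we shall obtain an inequality of the form
$$
\|\mathbf h_0\|\le\Phi\,\big(2\|\mathbf h_1\|+\|\mathbf h_2\|\big)\qquad(0<\tau\le\tau_0). \tag{10}
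$$
By the Cauchy–Schwarz inequality, (10) implies
$$
\|\mathbf h_0\|^2\le\Phi^2\Big(\frac4{a_1}+\frac1{a_2}\Big)\big(a_1\|\mathbf h_1\|^2+a_2\|\mathbf h_2\|^2\big).
$$
Together with (8), this shows that
$$
\sum_ia_iK_i\ge\sum_ia_iK_i(\tau_0)\qquad\text{whenever}\qquad\Phi^2\Big(\frac{4t}{a_1}+\frac t{a_2}\Big)\le1. \tag{11}
$$
For $t=(1-\epsilon)t_*$ with $0\le\epsilon<1$, equation (4) gives
$$
\frac{4t}{a_1}+\frac t{a_2}\le\frac{2\rho}{1+\rho}+(1-\epsilon)\frac{1-\rho}{1+\rho}=1-\epsilon\,\frac{1-\rho}{1+\rho}. \tag{12}
$$
Thus $\Phi=1$ suffices for the parabolic weights.

### 4.2. Arbitrary signals in Gaussian noise

**Result 1.** *Let $\mathcal C$ be any set of $M\ge2$ points in $\mathbb R^N$, and let $W(\mathbf y|\mathbf x)=\varphi(\mathbf y-\mathbf x)$. For $0\le\rho\le1$,*
$$
P_e\le M^{\rho(1-\rho)/2}\left[\frac1M\sum_{\mathbf x\ne\mathbf x'}\exp\Big(-\frac{|\mathbf x-\mathbf x'|^2}{2(1+\rho)^2}\Big)\right]^{\rho(1+\rho)/2}. \tag{13}
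$$

By continuity it is enough to prove this for $0<\rho<1$. Denote the square bracket by $U$. Take $\Omega=\{\mathbf x\ne\mathbf x'\}$, $t=t_*$ and
$$
\mu_0=\varphi(\mathbf y),\qquad\mu_1=\frac1M\varphi\Big(\mathbf y-\frac{\mathbf x}n\Big),\qquad
\mu_2=\frac{e^{-|\mathbf x-\mathbf x'|^2/2n^2}}{MU}\,\varphi\Big(\mathbf y-\frac{\mathbf x+\mathbf x'}n\Big).
$$
Expand the squares and use the symmetry, together with $a_1+2a_2=n$ and $a_1+4a_2=n^2$. The expectation in (5) then equals $t\ln M+a_2\ln U$.

The two gradients in (9) are $\mathbf x/[n(1+\tau)]$ and $\mathbf x'/[n(1+\tau)]$. By symmetry they have the same conditional mean given $\mathbf y^\tau$. Therefore
$$
\mathbf h_0=\mathbb E[\,2\mathbf h_1-\mathbf h_2\mid\mathbf y^\tau], \tag{14}
$$
and (10) holds with $\Phi=1$ for every $\tau_0$. Equations (11) and (12) give $\sum_ia_iK_i\ge-tK_0(\tau_0)$. Convexity of relative entropy gives $K_0(\tau_0)=O(1/\tau_0)$, so $\sum_ia_iK_i\ge0$. Substitution in (5) proves (13).

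At $\rho=1$, (13) is the union–Bhattacharyya bound. For signals of equal energy, $|\mathbf x|^2=2\mathcal E$, it becomes
$$
P_e\le M^\rho e^{-\rho\mathcal E/n}\,Z^{\rho(1+\rho)/2},\qquad Z=\frac1{M^2}\sum_{\mathbf x\ne\mathbf x'}e^{\mathbf x\cdot\mathbf x'/n^2}. \tag{15}
$$
Jensen's inequality gives the same expression with $Z^\rho$.

The power in (15) cannot be reduced. Append to all signals a common coordinate of energy $\mathcal E'$. This leaves $P_e$ unchanged and multiplies $Z$ by $e^{2\mathcal E'/n^2}$. With any smaller power, the right-hand side would vanish as $\mathcal E'\to\infty$.

The power has an antecedent. Chen [15] proved that $n^{-1}\ln\mathbb E\,e^{nF}$ is convex in $n$ when $F$ is a convex function of a Gaussian vector. If $f=e^F$ has mean one, this yields $\mathbb Ef^{1+\rho}\le(\mathbb Ef^2)^{\rho(1+\rho)/2}$. Applied to the partition function of a code, that inequality retains the terms $\mathbf x=\mathbf x'$, and so it does not bound a small error probability.

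### 4.3. Binary codes

To reach the random coding exponent of channel (1), we need the non-Gaussian references (6). Relation (14) then survives in a weighted form for small $\tau$. The price is a second evaluation of the spectrum at a smaller argument.

**Result 2.** *Fix $p\in[0,1/2)$, a compact interval of positive amplitudes, and $\rho_1,\epsilon\in(0,1)$. There is $c>0$ with the following property. For each $\gamma$ in the interval and each $0<\rho\le\rho_1$, there is $q'\in[0,q-c]$ such that every binary code satisfies*
$$
P_e\le\frac{e^{-NE_0}}c\Big\{S(q)^{\rho-t}\big[S(q')+e^{N(I-c)}\big]^t+e^{-cN}S(q)^\rho\Big\},\qquad t=(1-\epsilon)t_*. \tag{16}
$$

The proof has three steps.

*Step 1: the weighted relation.* For a single output $y\sim Q$ and $\sigma,\sigma'\in\{\pm1\}$, define the following functions of $y^\tau$:
$$
m=\mathbb E_Q[z(y)\mid y^\tau],\qquad G_{\sigma\sigma'}=\mathbb E_Q[(1+\sigma z)(1+\sigma'z)\mid y^\tau].
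$$
Up to constants, $\mu_1^\tau/\mu_0^\tau$ equals $\Pi^\tau_{\mathbf x}=\prod_l(1+x_lm(y_l^\tau))$, and $\mu_2^\tau/\mu_0^\tau$ equals $\prod_lG_{x_lx_l'}(y_l^\tau)$.

Let $d_\sigma$ and $d_{\sigma\sigma'}$ be the logarithmic derivatives of $1+\sigma m$ and $G_{\sigma\sigma'}$. Set
$$
\omega_\sigma=\frac{2\sigma m'}{G_{+-}\,(d_{\sigma\sigma}-d_{+-})}.
$$
Appendix A shows that, for small $\tau$, this is well defined and
$$
\omega_\sigma=1+O(\sqrt\tau), \tag{17}
$$
uniformly in the output, in $\rho$ and in the amplitudes considered.

Differentiating $G_{\sigma\sigma}+G_{+-}=2(1+\sigma m)$ gives
$$
2(1+\sigma m)(d_{\sigma\sigma}-d_\sigma)=G_{+-}(d_{\sigma\sigma}-d_{+-}).
$$
Hence $\omega_\sigma(d_{\sigma\sigma}-d_\sigma)=d_\sigma$. Combining this with the definition of $\omega_\sigma$, we find for all four pairs of signs
$$
\omega_\sigma\,(d_{\sigma\sigma'}-d_\sigma)=d_\sigma-(\sigma-\sigma')\frac{m'}{G_{+-}}. \tag{18}
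$$

Put $(\sigma,\sigma')=(x_l,x_l')$. By the symmetry of $\nu_2$, the last term has conditional mean zero given $\mathbf y^\tau$. Multiply component $l$ of the second relation in (9) by $\omega_{x_l}$, average over $\mathbf x$ given $\mathbf y^\tau$, and compare with the first relation. This yields
$$
h_{0,l}=\mathbb E\big[(1+\omega_{x_l})\,h_{1,l}-\omega_{x_l}\,h_{2,l}\mid\mathbf y^\tau\big].
$$
Thus (10) holds with $\Phi=1+O(\sqrt{\tau_0})$. By (12), we can fix one $\tau_0>0$ for which (11) applies to all the parameters considered. From now on $\tau=\tau_0$.

*Step 2: atypical noise.* Put $q'=\mathbb E_Q\,m^2$ and $I'=\mathbb E_Q[(1+m)\ln(1+m)]$. The variable $z$ is not determined by $y^\tau$, so strict convexity gives $q'<q$ and $I'<I$. By continuity, both gaps are bounded below on the compact set of parameters, with $\rho=0$ included.

Let $T=e^{N(I+I')/2}$. For $0<\eta<1$, call $(\mathbf x,\mathbf y)$ *typical* if
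$$
\mathbb E_{\boldsymbol\xi}\big(\Pi^\tau_{\mathbf x}\big)^\eta\le T^\eta .
$$
By Markov's inequality, the atypical pairs have $\mu_1$-probability at most $T^{-\eta}[\mathbb E_Q(1+m)^{1+\eta}]^N$. Since $\ln\mathbb E_Q(1+m)^{1+\eta}=\eta I'+O(\eta^2)$ uniformly, we can fix $\eta$ so that this is at most $e^{-c_1N}$, with a uniform $c_1>0$.

Let $\Omega$ be the set of errors for which $(\mathbf x,\mathbf y)$ or $(\mathbf x',\mathbf y)$ is atypical. By symmetry, $\nu_1$ gives probability at least $1/2$ to atypical pairs. Data processing then gives $K_1\ge c_1N/2-\ln2$. Equation (7) with $t=0$ yields
$$
P_\Omega\le2e^{-NE_0}S(q)^\rho e^{-(1-\rho_1)c_1N/2}.
$$
This accounts for the second term of (16).

*Step 3: typical noise.* Now let $\Omega$ consist of the remaining errors. Put $F=\sum_{\mathbf x''\in\mathcal C}\Pi^\tau_{\mathbf x''}$ and $F_{\mathbf x}=F-\Pi^\tau_{\mathbf x}$. The output marginal of $\mu_1^\tau$ is $\mu_0^\tau F/M$, so data processing gives
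$$
K_0(\tau)+\ln M\le K_1(\tau)+\mathbb E\ln F .
$$
We use $F\le(1+\Pi_{\mathbf x}^\tau/T)(T+F_{\mathbf x})$. Typicality and the inequality $(1+u)^\eta\le1+u^\eta$ give
$$
\mathbb E\ln(1+\Pi_{\mathbf x}^\tau/T)\le\eta^{-1}\ln2 .
$$
The mean of $F_{\mathbf x}$ under $\mu_1^\tau$ is $S(q')$. The Gibbs variational principle therefore gives
$$
\mathbb E\ln(T+F_{\mathbf x})\le K_1(\tau)+\ln[T+S(q')].
$$
Altogether,
$$
K_0(\tau)+\ln M\le2K_1(\tau)+\ln[T+S(q')]+\eta^{-1}\ln2. \tag{19}
$$
Insert (11) and (19) into (7). Since $a_1\ge2t$ and $K_2(\tau)\ge0$, the remaining divergences can be dropped, and
$$
P_\Omega\le2^{1/\eta}e^{-NE_0}S(q)^{\rho-t}\,[T+S(q')]^t .
$$
Adding the bounds of steps 2 and 3 and taking $c$ small proves (16).

## 5. Analysis of codes with a low-density parity-check spectrum

### 5.1. Definition of the class of codes

Fix a rational $\alpha\in(0,1)$ and put $R=(1-\alpha)\ln2$. Let $k$ run through the even integers for which $j=\alpha k$ is an integer. Below, $o(1)$ refers to the limit $k\to\infty$, taken after $N\to\infty$.

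In Gallager's ensemble each check contains $k$ bits and each bit lies in $j$ checks. Its average spectrum is at most a polynomial in $N$ times $e^{Nr(w/N)}$, where [1]
$$
r(\delta)=H(\delta)+\inf_{0<b<1}\Big[jD(\delta\|b)+\alpha\ln\frac{1+(1-2b)^k}2\Big]. \tag{20}
$$
Fix $\delta_0\in(0,1/2)$ with $H(\delta_0)<\alpha\ln2$. For large $k$, the minimum distance exceeds $\delta_0N$ with probability tending to one [1, 16].

Let $\mathcal K_k$ be the class of all sequences of binary codes, linear or not, such that
$$
A_w=0\quad(0<w<\delta_0N),\qquad A_w\le e^{Nr(w/N)+o(N)}\quad\text{uniformly in }w .
$$
By Markov's inequality, $\mathcal K_k$ contains the typical codes of the ensemble. Its other members need not satisfy any parity check.

Taking $b=\delta$ in (20), we obtain for every member of the class and every $u\in[0,1)$
$$
\limsup_{N\to\infty}\frac{\ln S(u)}N\le R+\max_{\delta\ge\delta_0}\Big[\alpha\ln\big(1+(1-2\delta)^k\big)-D\Big(\delta\,\Big\|\,\frac{1-u}2\Big)\Big].
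$$
For $\delta$ in a fixed neighbourhood of 1, the divergence is at least $\ln2-H(\delta)>\alpha\ln2$, so the bracket is negative. For the other $\delta\ge\delta_0$, the first term is exponentially small in $k$. Pinsker's inequality then makes the bracket negative unless $|1-2\delta-u|\le k^{-2}$. Hence, for large $k$ and uniformly in $u$,
$$
\limsup_{N\to\infty}\frac{\ln S(u)}N\le R+\alpha(u+k^{-2})^k. \tag{21}
$$

### 5.2. Performance guaranteed by the spectrum

**Result 3.** *Fix a channel (1) with $R_b<R<C$, and let $\rho\in(0,1)$ solve $I=R$. Then*
$$
\inf_{\mathcal K_k}\ \liminf_{N\to\infty}\Big(-\frac{\ln P_e}N\Big)=E_r(R)-\Big[\frac{\rho(1+\rho)}2+o(1)\Big]\alpha q^k. \tag{22}
$$

**Result 4.** *Fix $p\in[0,1/2)$ with $R<\ln2-H(p)$. Let $\gamma_*$ be the amplitude at which $C=R$, and let $q_*$ be the value of $q$ at $\gamma_*$ and $\rho=0$. For a fixed $\kappa>0$, choose $\gamma$ so that $C=R+\kappa\alpha q_*^k$. The following hold for all large $k$.*

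- *If $\kappa>1/2$, then $P_e$ decays exponentially for every sequence in $\mathcal K_k$.*
- *If $\kappa<1/2$, then $P_e$ stays bounded away from zero for some sequence in $\mathcal K_k$.*

The guarantees in both results follow by inserting (21) into (16). Since $q'\le q-c$, the excess over $R$ in (21) is $(1+o(1))\alpha q^k$ at $u=q$, but only $o(q^k)$ at $u=q'$. For large $k$ the factor $e^{-cN}$ makes the second term of (16) harmless. Whenever $I-c\le R$, we obtain
$$
\liminf_{N\to\infty}\Big(-\frac{\ln P_e}N\Big)\ge E_0(\rho)-\rho R-\rho\Big[\frac{1+\rho+\epsilon}2+o(1)\Big]\alpha q^k, \tag{23}
$$
uniformly in the parameters of Result 2. Since $\epsilon$ is arbitrary, this proves the lower bound in (22). Appendix B proves the matching upper bound for typical LDPC codes.

For Result 4, note that lowering $\gamma$ is equivalent to adding noise, so (8) gives $dC/d\gamma>0$. Thus $\gamma-\gamma_*=O(q_*^k)$, and $q^k=(1+o(1))q_*^k$ at $\rho=0$.

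If $\kappa>1/2$, choose $\epsilon<2\kappa-1$ and fix a large $k$. Then $I-c\le C-c\le R$. Since $E_0(\rho)/\rho\to C$, the right-hand side of (23) is positive for sufficiently small $\rho$.

If $\kappa<1/2$, we use the entropy bound of Gallager [1], in the form due to Wiechman and Sason [17]. Given the magnitudes $|y_l|$, the sign errors have entropy $N(\ln2-C)$. Each of the $\alpha N$ syndrome bits has conditional entropy at most $\ln2-q^k/2$. The entropy of the transmitted word given $\mathbf y$ is therefore at least $N(R-C+\alpha q^k/2)$ for every code in the ensemble. This is a positive multiple of $N$, and Fano's inequality completes the proof.

### 5.3. Comparison with the Jensen and replica values

Equations (3) and (21) give the exponent $E_r(R)-(\rho+o(1))\alpha q^k$, and they guarantee reliable decoding for $\kappa>1$. No choice of parameters in the conventional scheme does better at this order.

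To see this, consider the bound obtained by applying Jensen's inequality to the ensemble average only, as in [7]. At the exponential level it is
$$
\mathcal J=\int\prod_lW(y_l)\Big[\sum_{B:\,|B|\ge\delta_0N}e^{N(r-H)(|B|/N)}\prod_{l\in B}e^{-2\lambda L(y_l)}\Big]^{\rho'}d\mathbf y ,
$$
where $B$ runs over sets of coordinates, $\lambda\ge0$ and $0\le\rho'\le1$.

Apply the Gibbs variational principle to both the integral and the sum. As trial distributions, draw $y_l$ from $V$ and put $l$ in $B$ with probability $(1-z(y_l))/2$. Then $B$ has conditional entropy $N(\ln2-I)$, and $\sum_{l\in B}L(y_l)$ has mean zero. Its relative size concentrates at $(1-q)/2$. This exceeds $\delta_0$ when $I$ is close to $R$, because $H((1-q)/2)\ge\ln2-I$.

At $\delta=(1-q)/2$, only $|b-\delta|\le k^{-2}$ matters in (20), so $r-H=-\alpha\ln2+(1+o(1))\alpha q^k$. Consequently,
$$
\liminf_{N\to\infty}\frac{\ln\mathcal J}N\ge-D(V\|W)+\rho'\big[R+(1+o(1))\alpha q^k-I\big].
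$$
Choose the parameter of $V$ so that $I=R+(1-\epsilon)\alpha q^k$. The exponent of $\mathcal J$ is then at most $E_r(I)=E_r(R)-(1-\epsilon+o(1))\rho\alpha q^k$. In the setting of Result 4 with $\kappa<1$, the choice $V=W$ shows that the exponent is not positive.

For the replica value, take the replica symmetric functional of [7] with $\lambda=1/n$. Evaluate it at its large-$k$ saddle point, where $\widehat\pi$ is concentrated at zero and $\pi$ is the law of $z$ under $V$. This gives
$$
E_0-\rho R-\alpha\ln\mathbb E_V\Big(1+\prod_{l=1}^kz(y_l)\Big)^\rho=E_0-\rho R-\Big[\frac{\rho(1+\rho)}2+o(1)\Big]\alpha q^k,
$$
because $\mathbb E_Vz=\mathbb E_Vz^2=q$ and $\mathbb E_V|z|^3<q$. This evaluation serves only for comparison. Table 1 collects the three values.

| Assessment | Loss in the exponent | Gap to capacity |
|---|---|---|
| Jensen's inequality | $\rho$ | $1$ |
| Replica method | $\rho(1+\rho)/2$ | $1/2$ |
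| Worst code with the given spectrum | $\rho(1+\rho)/2$ | $1/2$ |

**Table 1.** Leading coefficients as $k\to\infty$ on channel (1), in units of $\alpha q^k$. The loss is measured from $E_r(R)$ for $R_b<R<C$. The gap is $C-R$ at the threshold, where $q=q_*$.

## 6. Summary and discussion

We have replaced the linear interpolation behind Jensen's inequality by a parabolic one. For arbitrary signals in Gaussian noise this gives the closed-form bound (13). For regular LDPC spectra on channel (1), it gives the best possible leading-order guarantees for the threshold and for the exponent above the critical rate. To this order, the statistics of three or more codewords are not needed to obtain the replica values.

The restriction $\rho\le1$ discussed in [7] also has a simple meaning here. The parabolic weights $a_0=\rho(\rho-1)/2$ and $a_1=1-\rho^2$ both change sign at $\rho=1$, where the parabola and the line meet.

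Two questions remain. First, Results 3 and 4 are asymptotic in the degree. They do not identify the worst code with, say, the $(3,6)$ spectrum. Second, they allow the Gaussian noise after a binary symmetric channel to be arbitrarily weak, but the required degree depends on its strength. For a purely discrete output the gradients in (9) become ratios, and the argument leading to (14) no longer applies. We have not determined the optimal coefficient in that case.

## Appendix A. Derivation of equation (17)

Call a smooth function without zeros *log-Lipschitz* if the logarithm of its modulus has a bounded derivative. From (1),
$$
L'(y)=\frac{\gamma\theta}{(\cosh\gamma y+\theta\sinh\gamma y)(\cosh\gamma y-\theta\sinh\gamma y)} .
$$
Thus $0<L'\le\gamma$, and $L'$ is log-Lipschitz. So are $F_0=Q/\varphi$, $1-z^2$, $z'=(1-z^2)L'/n$, $e^{\pm2L/n}$ and $(e^{\pm2L/n})'$. All the constants are at most $4\gamma$.

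For a positive log-Lipschitz $F$ and $0<v\le1$, define
$$
\langle G\rangle_F(u)=\frac{\mathbb E_\xi[(FG)(u+v\xi)]}{\mathbb E_\xi[F(u+v\xi)]}.
$$
A log-Lipschitz function changes by a factor $e^{O(v|\xi|)}$ between $u$ and $u+v\xi$. Hence, if $G$ is log-Lipschitz, then $\langle G\rangle_F=G(u)(1+O(v))$ uniformly in $u$.

If $G'$ is log-Lipschitz, then
$$
\frac d{du}\langle G\rangle_F=\langle G'\rangle_F+\mathrm{Cov}_F\big(G,(\ln F)'\big)=G'(u)(1+O(v)).
$$
Indeed, the covariance is at most a constant times $\langle|G-G(u)|\rangle_F=O(v)|G'(u)|$.

Now put $u=y^\tau/(1+\tau)$ and $v^2=\tau/(1+\tau)$. Bayes' rule gives
$$
m=\langle z\rangle_{F_0},\qquad G_{+-}=\langle1-z^2\rangle_{F_0},\qquad\frac{G_{\sigma\sigma}}{G_{+-}}=\langle e^{2\sigma L/n}\rangle_{F_0(1-z^2)} .
$$
Up to factors $1+O(\sqrt\tau)$, the quantities $m'$, $G_{+-}$ and $d_{\sigma\sigma}-d_{+-}$ therefore equal $(1-z^2)L'/n$, $1-z^2$ and $2\sigma L'/n$, all evaluated at $u$. Substitution in the definition of $\omega_\sigma$ gives (17).

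## Appendix B. Derivation of the upper bound in equation (22)

In Gallager's ensemble, the expected number of pairs of checks sharing two or more bits is bounded in $N$. We may therefore take a sequence of typical codes in $\mathcal K_k$ with $o(N)$ such pairs. We apply the sphere-packing argument of [18], using an output distribution that depends on the checks.

*The output distribution.* Put $q_i=\int Q|z|^i$. Then $q_1^2<q$ and $q_4<q$. Fix $u\in(0,1)$ with $q_4<u^2q$. For a check $b$, let $\zeta_b=\prod_{l\in b}z(y_l)$ if this product has modulus at most $u^k$, and let $\zeta_b=0$ otherwise. Define
$$
\Sigma=\sum_b\zeta_b,\qquad\widetilde Q(\mathbf y)=\frac{Q(\mathbf y)\,e^{n\Sigma}}{\mathbb E_Q\,e^{n\Sigma}} .
$$
Multiplication by a codeword preserves $\widetilde Q$ and permutes the ML decision regions. Ties have probability zero. The region $\mathcal D$ of the word $\mathbf 1$ therefore satisfies
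$$
\widetilde Q(\mathcal D)=1/M\le e^{-NR},\qquad W(\mathcal D^c|\mathbf 1)=P_e. \tag{B.1}
$$

Let $\psi(s)=N^{-1}\ln\int W(\mathbf y|\mathbf 1)^{1-s}\widetilde Q(\mathbf y)^s\,d\mathbf y$. Then $\psi=\psi_0+\Delta$, where $\psi_0(s)=\ln\int W^{1-s}Q^s$ and
$$
N\Delta(s)=\ln\mathbb E_{U_s}e^{ns\Sigma}-s\ln\mathbb E_Q\,e^{n\Sigma},\qquad U_s\propto Q(1+z)^{n(1-s)} .
$$
We consider the interval $|s-\rho/n|\le k^{-2}$. At its centre, $U_s=V$.

Under either $Q$ or $U_s$, the absolute moments of $z$ are $q_i+O(k^{-2})$. Truncation changes the second moment of the product by $O((q_4/u^2)^k)$, so $\mathbb E\zeta_b^2=(1+o(1))q^k$. Also $\mathbb E_Q\zeta_b=0$. Under $U_s$, the mean of $z$ given $|y|$ is
$$
|z|\tanh\big(n(1-s)\operatorname{artanh}|z|\big)=z^2(1+O(k^{-2})).
$$
The truncation depends only on magnitudes, so $\mathbb E_{U_s}\zeta_b=(1+o(1))q^k$.

*The expansion.* Call two checks adjacent if they share a bit, and call a connected set $\Gamma$ of checks a polymer. At most $(ek^2)^i$ polymers of size $i$ contain a given check. Under either product measure and for $|\beta|\le2$, $\mathbb E\,e^{\beta\Sigma}$ is the partition function of families of polymers on disjoint sets of bits, with activities
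$$
v(\Gamma)=\mathbb E\prod_{b\in\Gamma}(e^{\beta\zeta_b}-1).
$$
These satisfy the following estimates.

- A single check has $v=\beta\,\mathbb E\zeta_b+\frac12\beta^2\,\mathbb E\zeta_b^2+O(u^kq^k)$.
- A polymer of size $i\ge2$ has $|v|\le O(q^k)(3u^k)^{i-2}$, by the Cauchy–Schwarz inequality.
- Two checks sharing exactly one bit have $|v|=O(q_1^{2k})$.

The Kotecký–Preiss theorem [19] applies to complex activities for which, for every $\Gamma$, the sum of $|v(\Gamma')|e^{|\Gamma'|}$ over the polymers $\Gamma'$ sharing a bit with $\Gamma$ is at most $|\Gamma|$. It states that the partition function then has an analytic logarithm, of modulus at most $\sum_\Gamma|v(\Gamma)|e^{|\Gamma|}$. For large $k$ the condition holds whenever $|v(\Gamma)|\le k^{-5|\Gamma|}$, and the modulus is then at most $N$.

Our activities retain this bound when multiplied by a complex number of modulus up to $\Lambda=k^{-11}q^{-k}$. Cauchy's estimate in that multiplier gives
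$$
\ln\mathbb E\,e^{\beta\Sigma}=\sum_\Gamma v(\Gamma)+O(N\Lambda^{-2})=\alpha N\Big[\beta\,\mathbb E\zeta_b+\frac{\beta^2}2\mathbb E\zeta_b^2+o(q^k)\Big]+o(N).
$$
Uniformly on the interval, it follows that
$$
\Delta(s)=\Big[\rho+\frac{\rho^2}2-\frac{\rho n}2+o(1)\Big]\alpha q^k=\Big[\frac\rho2+o(1)\Big]\alpha q^k. \tag{B.2}
$$

In a complex neighbourhood of the interval, independent of $N$, the measure $U_s$ has total variation at most $2^{1/k}$. There $|v(\Gamma)|\le(6u^k)^{|\Gamma|}$, so $\Delta$ is analytic and bounded uniformly in $N$. Hence $\psi''$ is bounded in $N$ on the interval.

*The error probability.* Put $R'=R-q^{2k}$ and
$$
g(s)=-\frac{\psi(s)+sR'}{1-s}.
$$
By (2), the function $-(\psi_0+sR)/(1-s)$ has a non-degenerate maximum at $s=\rho/n$, with value $E_r(R)$. At the ends of our interval it is smaller by an amount of order $k^{-4}$. By (B.2), $g$ therefore attains its maximum on the interval at an interior point $s$, and
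$$
g(s)\le E_r(R)-\Big[\frac{\rho(1+\rho)}2+o(1)\Big]\alpha q^k. \tag{B.3}
$$
Stationarity at this point gives $\psi+(1-s)\psi'=-R'$ and $\psi-s\psi'=-g(s)$.

Let $P_s$ be the density proportional to $W(\mathbf y|\mathbf 1)^{1-s}\widetilde Q(\mathbf y)^s$. Under $P_s$, the variable $\ln(\widetilde Q/W)$ has mean $N\psi'$ and variance $O(N)$. By Chebyshev's inequality, on a set of $P_s$-probability tending to one,
$$
\widetilde Q=P_s\,e^{-NR'+o(N)},\qquad W(\cdot|\mathbf 1)=P_s\,e^{-Ng(s)+o(N)} .
$$
Since $R'<R$, the first relation and (B.1) imply $P_s(\mathcal D)\to0$. The second then gives $P_e\ge e^{-Ng(s)+o(N)}$. With (B.3), this completes the proof of Result 3.

## References

[1] Gallager R G 1963 *Low-Density Parity-Check Codes* (Cambridge, MA: MIT Press)

[2] Gallager R G 1965 *IEEE Trans. Inform. Theory* **11** 3

[3] Duman T M and Salehi M 1998 *IEEE Trans. Commun.* **46** 717

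[4] Shulman N and Feder M 1999 *IEEE Trans. Inform. Theory* **45** 2101

[5] Sason I and Shamai S 2006 *Found. Trends Commun. Inform. Theory* **3** 1

[6] Kougang-Yombi D and Hązła J 2026 Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance, arXiv:2604.02994

[7] Kabashima Y 2008 How could the replica method improve accuracy of performance assessment of channel coding? arXiv:0808.0548

[8] Kabashima Y, Sazuka N, Nakamura K and Saad D 2001 *Phys. Rev. E* **64** 046113

[9] Mora T and Rivoire O 2006 *Phys. Rev. E* **74** 056110

[10] Montanari A 2005 *IEEE Trans. Inform. Theory* **51** 3221

[11] Giurgiu A, Macris N and Urbanke R 2016 *IEEE Trans. Inform. Theory* **62** 5281

[12] Yassaee M H, Aref M R and Gohari A 2013 A technique for deriving one-shot achievability results in network information theory, *Proc. IEEE Int. Symp. Inform. Theory*

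[13] Stam A J 1959 *Inform. Control* **2** 101; Blachman N M 1965 *IEEE Trans. Inform. Theory* **11** 267

[14] Verdú S 2010 *IEEE Trans. Inform. Theory* **56** 3712

[15] Chen W-K 2023 A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv preprint

[16] Hsu C-H and Anastasopoulos A 2005 Capacity-achieving codes with bounded graphical complexity on noisy channels, arXiv:cs/0509062, section 2

[17] Wiechman G and Sason I 2005 On the parity-check density and achievable rates of LDPC codes, arXiv:cs/0505078, proposition 3.2

[18] Shannon C E, Gallager R G and Berlekamp E R 1967 *Inform. Control* **10** 65

[19] Kotecký R and Preiss D 1986 *Commun. Math. Phys.* **103** 491; Friedli S and Velenik Y 2017 *Statistical Mechanics of Lattice Systems* (Cambridge: Cambridge University Press) chapter 5
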